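# THE EXACT ORDER OF SPLINE APPROXIMATIONS FOR LIPSCHITZ MINIMIZATION WITH LINEAR GROWTH

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an integral functional of one scalar function has a Lipschitz integrand, convex in that function and growing linearly away from a smooth minimizer. If it is minimized over splines of degree $k\ge1$ and mesh size $\delta$, the error is $O(\delta^{k+1})$ on uniform partitions. On arbitrary partitions it is $O(\delta^{1+3k/4})$ in $L^2$ and $O(\delta^{1+k/2})$ in $L^\infty$, and examples show that neither exponent can be increased. The partitions in the examples are obtained from uniform ones by inserting a vanishing proportion of extra knots. The exact worst-case exponent is found for every $L^p$ norm, and also for integrands that are only Hölder continuous in time. Constraints are assumed to be inactive, or included in the integrand by a penalty.

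## 1. Introduction

A minimization over functions is usually computed by restricting the variable to a finite-dimensional space. Craven [3] estimated the resulting error from a perturbation lemma for Lipschitz objectives with linear growth. For step-functions in continuous programming, under differentiability and stability hypotheses, he stated first-order convergence. He left open how much is gained by using splines of higher order. Does degree $k$ give order $k+1$ for a Lipschitz objective with linear growth, at least when the minimizer is smooth?

A simple example suggests a difficulty. A linear function that equals $1$ at $t=1$, and vanishes at $t=\theta/(\theta+1)$, equals $-\theta$ at $t=0$. Continue it to the left in the same manner, over intervals each $10\theta$ times shorter than the last. At each step the height is multiplied by $\theta$, while the area is divided by $10$. An integral objective hardly notices such growth. It remains to decide whether an objective can force it, and how far.

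Both questions are answered here for a scalar variable, a convex integrand with linear growth that is Hölder continuous in $t$ with exponent $\gamma\in(0,1]$, and a minimizer of class $C^{k+1}$. The worst-case order in $L^p$, over such problems and all partitions, is exactly

$$\beta(p):=k+1-\Big(1-\frac1p\Big)\frac{k+1-\gamma}{1+\gamma}\qquad(1\le p\le\infty).$$

Theorem 1 excludes every larger exponent, and Theorem 2 proves this one. Thus, for Lipschitz data, cubic splines guarantee order $13/4$ in $L^2$ and order $5/2$ in $L^\infty$, and no more.

Rösch's order $3/2$ for piecewise linear controls [10] reflects corners of the optimum, whereas the optimum in Theorem 1 is a polynomial. Growth along geometric knots is known for spline *interpolation* (Marsden [7]). For least squares, Shadrin [12] proved that no order is lost in $L^\infty$ on any partition; see also [4]. Keryan and Passenbrunner [6] extended this to continuous positive weights, by freezing the weight on short intervals. Their result is the closest known to me, and Section 5 uses the same idea. These positive results concern linear projections, and do not apply to the present problem.

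## 2. The approximated problem

Consider the problem:

$$\text{Minimize}\ \int_0^1\varphi(x(t)-\bar x(t),t)\,dt. \tag{CP}$$

Here $x(t)\in\mathbf R$. Assume, for some $K\ge1$ and $0<\gamma\le1$:

(H1): $\varphi(\cdot,t)$ is convex, and $|y|/K\le\varphi(y,t)\le K|y|$.

(H2): $|\varphi(y,t)-\varphi(y,t')|\le K|t-t'|^\gamma$.

(H3): $\bar x\in C^{k+1}[0,1]$.

By (H1), $\varphi(\cdot,t)$ has Lipschitz constant $K$, and (CP) has linear growth in $L^1$ at its minimizer $\bar x$. For $\gamma=1$, this form covers every jointly Lipschitz convex integrand with pointwise linear growth at $\bar x$, after its minimum value is subtracted.

Fix $k\ge1$. For nondecreasing knots $t_l$ with $\ell_l:=t_{l+k+1}-t_l>0$, let $N_l$ be the B-spline of degree $k$ supported on $[t_l,t_{l+k+1}]$, normalized so that $\sum N_l=1$. A *cell* is an interval between consecutive distinct knots. A partition $\Delta$ of $[0,1]$ has knots of multiplicity $k+1$ at $0$ and $1$, and its longest cell has length $\delta$. Let $x_\Delta$ be *any* minimizer of (CP) over the splines on $\Delta$. Letters $C,c>0$ and $\lambda\in(0,1)$ denote constants independent of the knots, which may change from line to line.

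The following standard facts are used, with $s=\sum c_lN_l$; see [1], [11].

(B1): For each cell $I\subset\operatorname{supp}N_l$, $|c_l|\le C(\ell_l/|I|)^k\max_I|s|$. Hence $|c_l|\ell_l\le C\int_{\operatorname{supp}N_l}|s|$, and $s$ vanishes on no cell of this support if $c_l\ne0$.

(B2): $s$ has no more sign changes than its coefficients. Consequently ([5], with a limit for repeated knots), if a function $v$ has fewer than $r$ sign changes on an interval, then any $r$ B-splines of one knot sequence, supported in that interval, have a nonzero combination $\psi$ with $\psi v\ge0$ a.e.

(B3): If a combination of $r$ consecutive B-splines is continuous inside the union of their supports, and vanishes on no cell there, then it has at most $r-1$ zeros inside that union.

(B4): If $M$ is the B-spline of integral $1$ with knots $\xi_0,\dots,\xi_r$, then $\int MG^{(r)}=r!\,[\xi_0,\dots,\xi_r]G$, where the brackets denote a divided difference.

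Let $s_0$ be a best uniform approximation to $\bar x$ by splines on $\Delta$. Put $f:=\bar x-s_0$ and $E:=\|f\|_\infty\le C\delta^{k+1}$.

**LEMMA 1.** *Assume (H1) and (H3). Then $\|x_\Delta-\bar x\|_1\le K^2E$, and the coefficients of $u:=x_\Delta-s_0=\sum c_lN_l$ satisfy $|c_l|\ell_l\le C_0\delta E$, where $C_0$ depends only on $k$ and $K$.*

PROOF. The first bound follows by comparing $x_\Delta$ with $s_0$. Fix $i$. Let $U_j:=\sum_{|l-i|\le jk}|c_l|\ell_l$, and let $T$ be the union of the corresponding supports. Setting these coefficients to zero changes $u$ to a spline $\tilde u$, with $\int_T|\tilde u|\le U_{j+1}-U_j$. By minimality, $\int_T|u-f|\le K^2\int_T|\tilde u-f|$. Hence, by (B1),

$$U_j\le C(U_{j+1}-U_j)+C(j+1)\delta E.$$

Thus $U_j\le\lambda U_{j+1}+(j+1)\delta E$. Since $\{U_j\}$ is bounded, iteration gives $U_0\le C_0\delta E$. ∎

REMARK. On a uniform partition $\ell_l\ge\delta$, so $\|x_\Delta-\bar x\|_\infty\le C\delta^{k+1}$. Iterations of this kind are classical for least squares; see [2], [8].

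## 3. A lower bound

Let $B(z)$ be the $1$-periodic extension of the Bernoulli polynomial of degree $k+1$. Then $z^{k+1}-B(z)$ is a spline of degree $k$ with simple integer knots. Put $P:=b-B$, choosing the constant $b$ so that $P$ takes both signs and $P(0)\ne0$. Then $P$ changes sign at least twice inside each interval $(j,j+1)$.

Let $\theta$ be large. In this section constants may depend on $\theta$. Put $\rho:=10\theta$, $z_j:=\rho^{-j}$, $I_j:=[z_{j+1},z_j]$ for $j\ge0$, and

$$e(z):=P(z)+P(0)\sum_{j\ge1}(-\theta)^j(1-z/z_j)_+^k\qquad(z>0).$$

On $I_j$ with $j\ge1$, write $y:=1-z/z_j$. There

$$e=P(0)(-\theta)^{j-1}(r_j-\theta y^k),$$

where $r_j=1+O(1/\theta)$ uniformly in $j$ and $z$. Take $\theta$ so large that $1/2\le r_j\le3/2$, that $4/\theta\le(1-1/\rho)^k$, and that $P$ takes both signs on $I_0$. Then $e$ has opposite signs on the two subintervals of $I_j$ given by

$$\frac1{8\theta}\le y^k\le\frac1{4\theta}\qquad\text{and}\qquad\frac2\theta\le y^k\le\frac4\theta. \tag{1}$$

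Also

$$c\,10^{-j}\le\int_{I_j}|e|\le C\,10^{-j}. \tag{2}$$

The next lemma shows that no spline can keep its sign almost everywhere opposite to that of $e$, even approximately.

**LEMMA 2.** *There is $\kappa\in(0,1)$, depending only on $k$ and $\theta$, with the following property. For all integers $J\ge1$ and $r\ge k+1$, every spline $v$ on $[z_J,r]$, with simple knots at the $z_j$ and at the integers, satisfies*

$$\int_{z_J}^r(v\operatorname{sgn}e)_+\ \ge\ \kappa\int_{z_J}^r|v|.$$

PROOF. Consider first $k$ consecutive unit cells in $[1,r]$, where $e=P$. Suppose that $vP\le0$ on them. Then $v$ has at least $2k$ interior zeros, and lies in a space of dimension $2k$. By (B3), it vanishes on a cell. On an adjacent cell it is then a multiple of $(z-j)^k$, which has one sign, while $P$ takes both signs. So $v$ vanishes there too, and hence on all $k$ cells. By finite dimension and periodicity, $\int|v|\le C\int(v\operatorname{sgn}e)_+$ on any such group of cells. Covering $[1,r]$ by groups gives the same inequality on $[1,r]$.

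Now let $p_j$ be the polynomial that equals $v$ on $I_j$. Put

$$m_j:=\max_{[0,z_j]}|p_j|,\qquad V_j:=\int_{I_j}(v\operatorname{sgn}e)_+.$$

For $j\ge1$, $p_j=p_{j-1}+b_jy^k$ with a constant $b_j$. If $b_j\neq0$, then $e$ has the sign of $b_j$ on one of the intervals (1), and there

$$v\operatorname{sgn}e\ge|b_j|/(8\theta)-m_{j-1}.$$

That interval has length at least $cz_j$, so $|b_j|\le8\theta m_{j-1}+CV_j/z_j$. Since $m_j\le m_{j-1}+|b_j|$ and $\rho=10\theta$,

$$z_jm_j\le\tfrac9{10}z_{j-1}m_{j-1}+CV_j.$$

The same argument on $I_0$, where $P$ takes both signs, gives $m_0\le C\int_1^2|v|+CV_0$. Summing,

$$\int_{z_J}^1|v|\le\sum_{j<J}z_jm_j\le C\int_1^2|v|+C\sum_{j<J}V_j.$$

Together with the estimate on $[1,r]$, this proves the lemma. ∎

**THEOREM 1.** *Let $k\ge1$, $0<\gamma\le1$ and $0<\epsilon<1$, and let $\bar x(t)=t^{k+1}$. There is an integrand $\varphi$ satisfying (H1) and (H2) for some $K$, with the following property. For every sufficiently small $\delta=2^{-\nu}$ there is a partition $\Delta$, of mesh size $\delta$, on which every minimizer satisfies*

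$$\|x_\Delta-\bar x\|_p\ge c\,\delta^{\beta(p)+\epsilon}\qquad(1\le p\le\infty).$$

*The partition is obtained from the uniform one by inserting $o(1/\delta)$ simple knots. The ratios of its adjacent cell lengths are bounded independently of $\delta$.*

PROOF. Put $R:=\lceil\delta^{-\epsilon/4}\rceil$. Let $J$ be the largest integer with

$$(\theta\rho^\gamma)^J\le\delta^{\gamma-k-1}. \tag{3}$$

For large $\nu$, the interval $(1/(\nu+1),1/\nu)$ contains $\lceil\delta^{-1+\epsilon/2}\rceil$ disjoint intervals $[t_*-\delta,\ t_*+(R+1)\delta]$, with each $t_*$ a multiple of $\delta$. Call these the *blocks* of level $\nu$. Form $\Delta$ by inserting the knots $t_*\pm\delta z_j$ $(1\le j\le J)$ for each block of this level. Since $J=O(\nu)$, the assertions about $\Delta$ hold.

In a block, write $t=t_*+\delta z$. Define $w(t):=\delta^{k+1}e(z)$ between a zero of $e$ in $I_J$ and a zero in $(R,R+1)$. Do this for all blocks of all large levels, and put $w:=0$ elsewhere. By (3), each piece of $w$ has $\gamma$-Hölder constant at most

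$$C\delta^{k+1-\gamma}\sum_{j\le J}\theta^jz_j^{-\gamma}\le C.$$

The pieces vanish at their ends, so $w$ is $\gamma$-Hölder on $[0,1]$. With $\kappa$ from Lemma 2, define

$$\varphi(y,t):=|y|+(1-\kappa)\big(|y-w(t)|-|w(t)|\big).$$

Then $\kappa|y|\le\varphi(y,t)\le2|y|$, and (H1) and (H2) hold.

Fix a block of level $\nu$. On $z_J\le z\le R$, put $u:=\delta^{-k-1}(x_\Delta-\bar x)$ and $v:=u-e$. Since $\bar x+\delta^{k+1}P$ is a spline, so is $v$. Up to an additive constant and a positive factor, the objective on this interval is $\int\Psi(v)\,dz$, where

$$\Psi(v):=|e+v|-|e|+(1-\kappa)|v|.$$

Observe that

$$2(v\operatorname{sgn}e)_+-\kappa|v|\le\Psi(v)\le2|v|. \tag{4}$$

Let $k+1\le r\le R$. Expand $v$ on $[z_J,r]$ in B-splines, with end knots of multiplicity $k+1$. Let $v^\circ$ be the sum of the terms whose knots are all simple. These are B-splines of $\Delta$, so $x_\Delta-\delta^{k+1}v^\circ$ is a competitor for $x_\Delta$. The remaining terms are supported in the first $k$ cells or the last $k$ cells. Put

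$$U(r):=\int_{z_J}^r|v|,\qquad F:=\int_{z_J}^{z_{J-k}}|v|.$$

Lemma 2, (4), minimality and (B1) give

$$\kappa U(r)\le\int_{z_J}^r\Psi(v)\le\int_{z_J}^r\Psi(v-v^\circ)\le C\big(F+U(r)-U(r-k)\big).$$

Hence $U(r-k)\le F+\lambda U(r)$. By Lemma 1 and (2), $U(R)\le C/\delta$. Now $\lambda^{R/k}$ decreases faster than any power of $\delta$, while $10^{-J}$ is bounded below by a fixed power. So iteration gives, for large $\nu$,

$$U(1)\le CF+10^{-J}.$$

For an integer $m>k$, let $A:=\int_{z_J}^{z_{J-m}}|u|$. By (2), $F\le A+C10^{-J}$, and

$$c\,10^{m-J}\le\int_{I_{J-m}}|e|\le A+U(1)\le CA+C10^{-J}.$$

The constants here do not depend on $m$. Fixing $m$ large enough therefore gives $A\ge c10^{-J}$. By Hölder's inequality, the $L^p$ norm of $u$ on $[z_J,z_{J-m}]$ is at least $c\,\theta^J\rho^{-J/p}$.

Return to the variable $t$, and add over the blocks of level $\nu$. This gives

$$\|x_\Delta-\bar x\|_p\ge c\,\delta^{k+1+\epsilon/(2p)}\,\theta^J\rho^{-J/p}.$$

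By the choice of $J$, the right side is at least a constant times the power of $\delta$ with exponent

$$k+1+\frac{\epsilon}{2p}-(k+1-\gamma)\frac{\log\theta-p^{-1}\log\rho}{\log\theta+\gamma\log\rho}.$$

As $\theta\to\infty$, this tends to $\beta(p)+\epsilon/(2p)$, uniformly in $p$. It suffices to have fixed $\theta$ large enough at the outset. ∎

REMARKS. By Lemma 1, the same problem converges with order $k+1$ on the uniform partitions. So it is the inserted knots that destroy the order.

A step-function minimizer lies, on each cell, between the extreme values of $\bar x$ on that cell. It therefore has uniform error $O(\delta)$ on every partition. Since $\beta(\infty)<1$ when $\gamma<1/(k+1)$, splines of degree $k$ can then converge more slowly in $L^\infty$ than step-functions on the same partitions.

## 4. Frozen integrands

To match Theorem 1, it must be shown that the error cannot continue to grow on cells too short for the integrand to vary. This section treats integrands independent of $t$.

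Let $\mathcal H(K)$ consist of the convex functions $h$ with $h(0)=0$, $h>0$ elsewhere, and $h(y)\le Kh(x)$ whenever $|y|\le2|x|$. This class is invariant under scaling and reflection of the argument, and under multiplication by positive constants. Throughout this section, $h\in\mathcal H(K)$ is continuously differentiable and strictly convex, and constants depend only on $k$ and $K$ unless otherwise stated. Convexity shows that $|h'(y)|$ is comparable with $h(|y|)/|y|$. Jensen's inequality and (B1) give, for $\Lambda\ge1$,

$$\frac1{\ell_l}\int_{\operatorname{supp}N_l}h(s)\le\Lambda h(A)\quad\Longrightarrow\quad|c_l|\le C\Lambda A. \tag{5}$$

Call $s=\sum c_lN_l$ *minimal on* $[a,b]$ if it minimizes $\int_{t_a}^{t_{b+k+1}}h(s)$ with respect to $c_a,\dots,c_b$. Its *left data* are $c_{a-k},\dots,c_{a-1}$, and its *right data* are $c_{b+1},\dots,c_{b+k}$. Then $\int h'(s)N_l=0$ for $a\le l\le b$. By strict convexity, the data determine $c_a,\dots,c_b$ uniquely, and these coefficients depend continuously on the knots. So a bound that is uniform for simple knots holds also for repeated knots.

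**LEMMA 3.** *Let $s$ be minimal on $[a,b]$, with data bounded by $A$.*

*(i) All of $c_a,\dots,c_b$ are bounded by $C'A$, where $C'$ may depend on $b-a$.*

*(ii) If the right data vanish, then $|c_l|\le D\max(|c_{l-k}|,\dots,|c_{l-1}|)$ for $a\le l\le b$, with a constant $D\ge1$.*

PROOF. (i) Suppose that the data, and the coefficients outside a set $F\subset[a,b]$, are bounded by $A'$. Compare $s$ with the spline whose coefficients in $F$ are zero. For the index $l\in F$ with the longest support, (5) gives $|c_l|\le C|F|A'$. Remove $l$ from $F$, and repeat.

(ii) Set $c_l,\dots,c_b$ to zero. On $[t_l,t_{b+k+1}]$, the resulting spline is bounded by the stated maximum and vanishes beyond $t_{l+k}$. Apply (5). ∎

Part (ii) follows the argument for least squares in [8, Lemma 5.7].

**LEMMA 4.** *Let the knots be simple. Let $s$ and $\tilde s$ be minimal on $[1,n]$, with zero right data, and let each left datum of $s$ exceed that of $\tilde s$. Then $v:=s-\tilde s$ has coefficients with $(-1)^lv_l>0$ for $0\le l\le n$. Also $v$ vanishes on no cell of $[t_1,t_{n+k+1}]$, and has exactly $n$ sign changes there.*

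PROOF. The function $h'(s)-h'(\tilde s)$ has the sign of $v$, and is orthogonal to $N_1,\dots,N_n$. Put $v_l=0$ for $l>n$. Let $m\ge0$ be least with $v_{m+1}=\dots=v_{m+k+1}=0$. Then $v$ has at most $m$ sign changes on $[t_1,t_{m+k+2}]$, and vanishes on no cell before $t_{m+k+1}$.

If $m<n$, (B2) gives a nonzero combination $\psi$ of $N_1,\dots,N_{m+1}$ with $\psi v\ge0$. By (B1), $\psi$ is nonzero on some cell before $t_{m+k+1}$. This contradicts orthogonality, so $m=n$. The same argument with $N_1,\dots,N_n$ shows that $v$ has at least $n$ sign changes. By (B2), $v_0,\dots,v_n$ alternate strictly. ∎

The next lemma is the main step. Alternation of signs is also central to Shadrin's proof [12] for $h(y)=y^2$.

**LEMMA 5.** *Let the knots be simple. Let $s$ be minimal on $[1,n]$, with $c_l=1$ for $l\le0$ and $c_l=0$ for $l>n$. Put $m:=2k(k+1)$, and let $0<\zeta<1$. Consider any family of disjoint sets $W\subset[1,n]$, each of $m$ consecutive indices. All but at most $C(\zeta)$ of them contain $k$ consecutive indices with $|c_l|\le\zeta$.*

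PROOF. Normalize $h(1)=1$, and put $g:=h'(s)$. By Lemma 4 with $\tilde s=0$, the $c_l$ alternate, and $g$ is nonzero a.e. with exactly $n$ sign changes on $[t_1,t_{n+k+1}]$.

Choose $G$ with $G^{(k+1)}=g$, vanishing at $t_1,\dots,t_{k+1}$. By orthogonality and (B4), $G$ vanishes at all of $t_1,\dots,t_{n+k+1}$. So $G'$ has a zero inside each of the $n+k$ cells. One further zero would, by Rolle's theorem, give $g$ at least $n+1$ sign changes. Hence the numbers $G'(t_j)$ alternate strictly in sign.

For $l\le j\le l+k$, let $M_{lj}$ be the B-spline of integral $1$ with knots $t_l,\dots,t_{l+k}$, of which $t_j$ is taken twice. By (B4),

$$\int gM_{lj}=(k+1)!\,\frac{G'(t_j)}{\omega_{lj}},\qquad \omega_{lj}:=\prod_{l\le i\le l+k,\ i\ne j}(t_j-t_i).$$

Also $s'=\sum_{l=1}^{n+1}(c_l-c_{l-1})M_l$, where $M_l$ has integral $1$ and knots $t_l,\dots,t_{l+k}$. By (B4) again, $\int gM_l=k!\sum_jG'(t_j)/\omega_{lj}$.

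Now $\int gs'=h(0)-h(1)=-1$. The sign of $c_l-c_{l-1}$ is $(-1)^l$, and that of $\omega_{lj}$ is $(-1)^{l+k-j}$. So all terms in the resulting double sum have the same sign, and

$$\sum_{l=1}^{n+1}\ \sum_{j=l}^{l+k}|c_l-c_{l-1}|\,\Big|\int gM_{lj}\Big|=k+1. \tag{6}$$

Suppose that every $k$ consecutive indices of $W$ include one with $|c_l|>\zeta$. It suffices to show that some term of (6) with $l\in W$ is at least $c(\zeta)>0$.

Let $T$ be the union of the supports of $N_l$, $l\in W$. On $T$, $s$ involves $m+2k$ coefficients. Let $\sigma\in(0,1)$ be chosen below. By the pigeonhole principle there is $\tau\in[\sigma^{m+2k}\zeta,\zeta]$ such that each of these coefficients is either *large*, $|c_l|\ge\tau$, or *small*, $|c_l|\le\sigma\tau$. Let $\hat s$ be the sum of the large terms. Then $|s-\hat s|\le\sigma\tau$ on $T$. If $W$ has $r$ large indices, $\hat s$ has fewer than $r+2k$ sign changes.

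Divide $W$ into $2k$ groups $\{j-k,\dots,j\}$, and double the knot $t_j$ for each group. In each group select the following B-splines of the refined sequence:

- $M_{lj}$, for every large $l\in[j-k,j-1]$;
- $M_{l+1,j}$, for the last such $l$, which exists by supposition;
- $N_j/\int N_j$, if $j$ is large.

This selects $r+2k$ distinct B-splines. By alternation, $|c_l-c_{l-1}|\ge\tau$ for each selected $M_{lj}$. By (B2), some combination $\psi$ of the selected B-splines has $\psi\hat s\ge0$. Normalize the absolute values of its coefficients to have sum $1$. Then $\int|\psi|\ge c$, by (B1).

Let a selected B-spline have support of length $\ell$, and let $I$ be a cell of that support. Then

$$\max_I|s|\ge c\tau(|I|/\ell)^k.$$

For $N_j$ this is (B1). For $M_{lj}$, apply (B1) to $s'$, and then Markov's inequality. By Remez's inequality, the part of $I$ where $|s|\le\xi\tau$ has measure at most $C\xi^{1/k}\ell$. The B-spline is bounded by $(k+1)/\ell$, so

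$$\int_{\{|s|\le\xi\tau\}}|\psi|\le C\xi^{1/k}\qquad(\xi>0).$$

Fix $\xi\in(0,1)$ so that this is at most half of $\int|\psi|$, and take $\sigma<\xi$. Wherever $|s|>\sigma\tau$, $s$ has the sign of $\hat s$, so $g\psi\ge0$. Therefore

$$\int g\psi\ge(c-C\sigma^{1/k})\,h(\tau)/\tau.$$

Choose $\sigma$, depending only on $k$ and $K$, to make the bracket at least $c/2$. Since $\int gN_j=0$, some selected $M_{lj}$ has $|\int gM_{lj}|\ge ch(\tau)/\tau$. Its term in (6) is at least $ch(\tau)\ge c(\zeta)$. ∎

**LEMMA 6.** *If $s$ is minimal on $[a,b]$, with left data bounded by $A$ and zero right data, then $|c_l|\le C\lambda^{l-a}A$ for $a\le l\le b$.*

PROOF. It may be assumed that the knots are simple and, after scaling, that the left data lie in $(-1,1)$. By Lemma 4, each $c_l$ lies between the corresponding coefficients of the two minimal splines with constant left data $1$ and $-1$. Apply Lemma 5 to both, reflecting $h$ for the second, with $\zeta:=D^{-m}/2$.

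There is a constant $L_0$ such that, if $b-a\ge L_0$, some set $W$ among the first $L_0$ indices satisfies the conclusion of Lemma 5 for both splines. By Lemma 3(ii), the last $k$ coefficients in $W$ are at most $1/2$ in modulus for both, hence also for $s$. These are the left data of $s$ on the remaining indices. So the bound on the data is halved within every $L_0$ steps. Lemma 3(ii) bounds the coefficients in between, and in any final shorter stretch. ∎

**LEMMA 7.** *Let $s$ be minimal on $[a,b]$, with data bounded by $1$. Let $a\le i\le b$ and $L\ge3k$. Assume that either $i-a\ge L$ or the left data vanish, and that either $b-i\ge L$ or the right data vanish. Then $|c_i|\le C\lambda^L$.*

PROOF. Assume simple knots. Let $s^-=\sum c_l^-N_l$ minimize $\int_{t_a}^{t_i}h$ among splines with the left data of $s$. If these data vanish, take $s^-=0$. Otherwise apply Lemma 6, with the knot $t_i$ repeated $k+1$ times. In either case $|s^-|\le C\lambda^L$ on $[t_{i-2k},t_i]\cap[t_a,t_i]$.

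If $s^-=0$, put $j:=i-1$. Otherwise let $j$ be the largest index in $[i-k,i-1]$ with $t_{j+1}-t_j>\ell_i$, or $j:=i-k-1$ if there is none. Then $t_i-t_{j+1}\le k\ell_i$. When $s^-\ne0$ and $j-k<l\le j$, the longest cell of $\operatorname{supp}N_l$ lies to the left of $t_i$. So (B1) gives $|c_l^-|\le C\lambda^L$ for these $l$. Hence $w^-:=\sum_{l\le j}c_l^-N_l$ equals $s^-$ on $[t_a,t_{j+1}]$, and is bounded by $C\lambda^L$ beyond $t_{j+1}$.

Construct $s^+$ and $w^+$ symmetrically, from the interval $[t_{i+k+1},t_{b+k+1}]$. Then $w:=w^-+w^+$ has the same data as $s$. It equals $s^-$ or $s^+$ outside an interval of length at most $(2k+1)\ell_i$, on which $|w|\le C\lambda^L$. Therefore

$$\int_{t_a}^{t_{b+k+1}}h(s)\le\int_{t_a}^{t_i}h(s^-)+\int_{t_{i+k+1}}^{t_{b+k+1}}h(s^+)+C\ell_i\,h(C\lambda^L).$$

The two integrals on the right do not exceed those of $h(s)$ over the same intervals. Subtract these, and apply (5). ∎

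## 5. The matching upper bound

Lemma 7 must now be made stable under perturbation of the integrand, uniformly in the knots. The uniqueness argument at the end of the next proof is the usual one for $L^1$ approximation by splines; see [9].

**LEMMA 8.** *Given $k$ and $K$, there are an integer $L$ and $\eta\in(0,1)$ with the following property. Let $h$ be convex, with $|y|/K\le h(y)\le K|y|$. Let $i-L\le a\le i\le b\le i+L$, and $T:=[t_a,t_{b+k+1}]$. Let $H$ be continuous, with $|H(y,t)-h(y)|\le\eta$ on $\mathbf R\times T$. Let $s$ have all $|c_l|\le1$, and minimize $\int_TH(s(t),t)\,dt$ with respect to $c_a,\dots,c_b$. Assume that either $a=i-L$ or the left data are bounded by $\eta$, and similarly on the right. Then $|c_i|\le1/2$.*

PROOF. Choose $L$ so that Lemma 7, for the class $\mathcal H(4K^4)$, gives the bound $1/4$. Suppose that there are counterexamples $s_\nu$, with $\eta_\nu\to0$. Passing to a subsequence, assume that $a,i,b$ are fixed, that the same alternatives hold for all $\nu$, and that the frozen integrands converge locally uniformly to some $h$. This $h$ is convex, with $|y|/K\le h(y)\le K|y|$.

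Let $\chi_\nu$ be smooth probability densities whose supports shrink to $0$. The functions

$$h_\nu(y):=\Big(\int h(y\exp\xi)\,\chi_\nu(\xi)\,d\xi\Big)^{1+1/\nu}$$

are continuously differentiable and strictly convex, belong to $\mathcal H(4K^4)$, and converge locally uniformly to $h$. Let $u_\nu$ be minimal on $[a,b]$ for $h_\nu$. Give it the knots and data of $s_\nu$, except that on a side where the data were assumed bounded by $\eta_\nu$ they are replaced by zero. By Lemma 3(i), its coefficients are bounded, and by Lemma 7 its $i$th coefficient is at most $1/4$ in modulus. Pass to a subsequence on which all relevant coefficients converge. Those of $s_\nu-u_\nu$ tend to limits $v_l$, where $v_i\ne0$ and $v_l=0$ outside $[a,b]$.

Among the indices with $v_l\ne0$, choose one with the longest support, and map that support affinely onto $[0,1]$. On a further subsequence the knots converge in $[-\infty,\infty]$, and, by Helly's theorem, the B-splines converge a.e. Let $s$ and $u$ be the limits of $s_\nu$ and $u_\nu$. Near any point that is not a limit knot of multiplicity greater than $k$, the B-splines are uniformly Lipschitz, so $s$ and $u$ may be taken continuous there.

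Let $F$ be the set of $l\in[a,b]$ whose limiting supports are bounded and of positive length. Any other support with $v_l\ne0$ shrinks to a point or escapes to infinity. Hence

$$v:=s-u=\sum_{l\in F}v_lN_l\ne0.$$

By bounded convergence, neither $s$ nor $u$ can be improved, for the integrand $h$, by adding a combination of the $N_l$, $l\in F$. By convexity the same holds for $\bar s:=(s+u)/2$, and $h(\bar s)=(h(s)+h(u))/2$ a.e. Since $h$ is not affine on any interval with $0$ in its interior, $su\ge0$ a.e. Thus $|v|\le2|\bar s|$.

Take a component of the union of the open supports of those $N_l$, $l\in F$, with $v_l\ne0$. It contains no knot of multiplicity greater than $k$. On it, $v$ is a combination of some $r$ consecutive B-splines with indices in $F$, supported in its closure, and $v$ vanishes on no cell. By (B3), $v$ has at most $r-1$ zeros there, hence so has $\bar s$. By (B2), a nonzero combination $\psi$ of these B-splines has $\psi\bar s\ge0$. Since $\bar s\neq0$ a.e. on the component, and the slopes of $h$ away from $0$ are at least $1/K$ in modulus,

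$$\lim_{\xi\downarrow0}\frac1\xi\int\big[h(\bar s-\xi\psi)-h(\bar s)\big]\le-\frac1K\int|\psi|<0.$$

So $\bar s$ can be improved, a contradiction. ∎

**THEOREM 2.** *Assume (H1), (H2) and (H3), with $k\ge1$. For every partition $\Delta$ of mesh size $\delta$, with knots of any multiplicities up to $k+1$, every minimizer satisfies*

$$\|x_\Delta-\bar x\|_p\le C\delta^{\beta(p)}\qquad(1\le p\le\infty).$$

*The constant depends only on $k$, $\gamma$, $K$ and $\|\bar x^{(k+1)}\|_\infty$.*

PROOF. Write $u=x_\Delta-s_0=\sum_{l=1}^nc_lN_l$ as in Lemma 1, with $c_l=0$ for other $l$. Let $M:=|c_i|$ be the largest modulus of a coefficient, and assume $M>0$. Take $L$ and $\eta$ from Lemma 8, and put

$$\ell:=\frac{C_0\delta E}{\eta M}.$$

By Lemma 1, $\ell_i\le\ell$, and $|c_l|\le\eta M$ whenever $\ell_l>\ell$.

Let $a\ge\max(1,i-L)$ be least such that every cell between $t_a$ and $t_i$ has length at most $\ell$. If $a=1$, the left data vanish. If $a>\max(1,i-L)$, then the cell $[t_{a-1},t_a]$ is longer than $\ell$. It lies in the supports of $N_{a-k},\dots,N_{a-1}$, so the left data are bounded by $\eta M$. Choose $b$ symmetrically. Then $T:=[t_a,t_{b+k+1}]$ has length at most $(2L+1)\ell$.

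Fix $t'\in T$, and put

$$h(y):=\frac{\varphi(My,t')}M,\qquad H(y,t):=\frac{\varphi(My-f(t),t)}M.$$

By (H1) and (H2), $|H-h|\le K(E+|T|^\gamma)/M$ on $\mathbf R\times T$. The spline $u/M$ satisfies all the other hypotheses of Lemma 8, but its $i$th coefficient has modulus $1$. Therefore $K(E+|T|^\gamma)>\eta M$, so that

$$M\le C\big(E+(\delta E/M)^\gamma\big).$$

It follows that $M\le C\big(E+(\delta E)^{\gamma/(1+\gamma)}\big)$. Now $E\le C\delta^{k+1}$, and $\beta(\infty)=(k+2)\gamma/(1+\gamma)\le k+1$. Hence

$$\|x_\Delta-\bar x\|_\infty\le M+E\le C\delta^{\beta(\infty)}.$$

The case $p=1$ is in Lemma 1. The other cases follow from $\|\cdot\|_p\le\|\cdot\|_1^{1/p}\|\cdot\|_\infty^{1-1/p}$. ∎

REMARKS. By Theorem 2, the minimizers converge uniformly on all partitions. So a continuous pointwise inequality constraint that $\bar x$ satisfies strictly on $[0,1]$ does not change them when $\delta$ is small. Both theorems therefore hold, for small $\delta$, with such a constraint adjoined; for example, $|x(t)|\le2$ may be adjoined in Theorem 1. An active constraint is covered when it is included by a penalty satisfying (H1) and (H2).

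Theorem 2 does not treat an active constraint imposed exactly on the splines, a vector variable, or a state equation. Whether the exponent $\beta(p)$ is still attained in those cases is left open.

## References

[1] C. de Boor, *A practical guide to splines*, revised edition (Springer, 2001).

[2] C. de Boor, "A bound on the $L_\infty$-norm of $L_2$-approximation by splines in terms of a global mesh ratio", *Math. Comp.* **30** (1976) 765–771.

[3] B. D. Craven, "Convergence of discrete approximations for constrained minimization", *J. Austral. Math. Soc. Ser. B* **36** (1994) 50–59.

[4] M. von Golitschek, "On the $L_\infty$-norm of the orthogonal projector onto splines. A short proof of A. Shadrin's theorem", *J. Approx. Theory* **181** (2014) 30–42.

[5] R. C. Jones and L. A. Karlovitz, "Equioscillation under nonuniqueness in the approximation of continuous functions", *J. Approx. Theory* **3** (1970) 138–145.

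[6] K. Keryan and M. Passenbrunner, "Orthoprojectors on perturbations of splines spaces", arXiv:2004.14365 (2020).

[7] M. Marsden, "Cubic spline interpolation of continuous functions", *J. Approx. Theory* **10** (1974) 103–111.

[8] M. Passenbrunner and A. Shadrin, "On almost everywhere convergence of orthogonal spline projections with arbitrary knots", *J. Approx. Theory* **180** (2014) 77–89.

[9] A. Pinkus, *On $L^1$-approximation* (Cambridge University Press, 1989).

[10] A. Rösch, "Error estimates for linear-quadratic control problems with control constraints", *Optim. Methods Softw.* **21** (2006) 121–134.

[11] L. L. Schumaker, *Spline functions: basic theory* (Wiley, 1981).

[12] A. Yu. Shadrin, "The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture", *Acta Math.* **187** (2001) 59–137.
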